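# Minimax Sample Complexity of Policy Gradient with Local Rewards and Dependence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence graph tells cooperating agents which local rewards their actions can affect. Le and Ta use such a graph to prune the policy gradient, and state a sample complexity of order $\epsilon^{-4}(1-\gamma)^{-7}$ for reaching an $\epsilon$-stationary point. We determine the minimax rate in their model, under their assumption on the policies. For small $\epsilon$, and up to logarithmic factors, it is
$$\frac{N^{3/2}\,D\,\sqrt{\Gamma_{\max}K\min\{\Gamma_{\max},K\}}}{(1-\gamma)^{11/2}\,\epsilon^{3}}.$$
Here $N$ is the number of agents, $\Gamma_{\max}\le D$ bound the expected and the realized discounted number of agents that one agent influences, and $K$ bounds the number of agents that influence one reward. The upper bound uses a new Hessian-vector estimator whose importance weights are local to the graph. The lower bound holds for learners that observe all states and choose arbitrary actions. It also shows that the earlier bound cannot hold as stated for state-dependent graphs.

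## 1 Introduction

A team that maximizes a sum of local rewards has to work out whose actions produced which reward. This credit assignment problem makes learning from the global reward slower as the team grows [2]. Networked MDPs [12] ease it by recording which agents can influence one another.

Le and Ta [7] let the network depend on the state. They discard every reward that an action cannot yet have reached, and measure the saving by discounted influence counts $\Gamma_j$, with sum $\Gamma$ and maximum $\Gamma_{\max}$. Their main result (Theorem 4.2 there) states that gradient ascent with the pruned estimator finds an $\epsilon$-stationary point from
$$O\left(\frac{N\,\Gamma\,\Gamma_{\max}\,R^4\log(N/\epsilon)}{(1-\gamma)^6\,\epsilon^4\log(1/\gamma)}\right)\tag{1}$$
samples, where $R$ bounds the local rewards.

For a single agent, variance reduction improves $\epsilon^{-4}$ to $\epsilon^{-3}$ [11, 13]. These results do not use the graph, and they need uniform or mean-square control of how the score varies, which [7] does not assume. The matching lower bounds [1, 11] concern oracle models and do not cover learners that see states and actions. This leaves the question:

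> *How many samples are necessary and sufficient, as a function of the dependence graph, the horizon and the accuracy?*

We answer it in three steps. First, we show that the ancestors of each reward have a likelihood of their own, and use it to estimate Hessian-vector products under the assumption of [7] alone. Second, we prove an upper bound that is never larger than $\tilde O(N\Gamma D(1-\gamma)^{-11/2}\epsilon^{-3})$, where $D=\Gamma_{\max}$ for static graphs. It is smaller still when each reward has few ancestors. Third, we prove a lower bound that matches it simultaneously in $N$, three graph parameters, the horizon and $\epsilon$. Appendix A discusses related work.

## 2 Problem Setting and Notation

**Networked Multi-Agent MDP.** We use the model of [7]. Each agent $i\in[N]$ has finite sets of local states and actions. It has a known parent set $\mathrm{Pa}^i(s^i)\ni i$, which may depend on its state. Transitions factorize as
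$$\mathbf P(\mathbf s'\mid\mathbf s,\mathbf a)=\prod_iP_i\big(s'^{\,i}\mid (s^m,a^m)_{m\in\mathrm{Pa}^i(s^i)}\big).$$
The initial joint state has an arbitrary distribution. Agent $i$ receives $r^i_t=r^i(s^i_t,a^i_t)\in[0,R]$. The objective is $J=\mathbb E\sum_{t\ge0}\sum_i\gamma^tr^i_t$, and $J_H$ keeps only the terms with $t<H$. We write $h=1/(1-\gamma)$.

**Cones and Meeting Times.** A *site* $\alpha=(k,j)$ is a time and an agent, with state $s_\alpha$ and action $a_\alpha$. On a given trajectory, the *cone* $\mathcal C_{t,i}$ is the smallest set of sites that contains $(t,i)$ and satisfies
$$(k,j)\in\mathcal C_{t,i},\quad k\ge1,\quad m\in\mathrm{Pa}^j(s^j_{k-1})\quad\Longrightarrow\quad(k-1,m)\in\mathcal C_{t,i}.$$
Cones increase with $t$. The meeting time $T_{ji}(k)$ of [7] is therefore characterized by
$$(k,j)\in\mathcal C_{t,i}\iff t\ge k+T_{ji}(k).\tag{2}$$

**Graph Parameters.** As in [7], let
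$$\Gamma_j=\sum_i\sup_{k,\boldsymbol\pi}\mathbb E\big[\gamma^{T_{ji}(k)}\big],\qquad\Gamma=\sum_j\Gamma_j,\qquad\Gamma_{\max}=\max_j\Gamma_j.$$
We add two parameters, both suprema over feasible trajectories:
$$D=\sup\max_j\sum_i\gamma^{T_{ji}(0)},\qquad K=\sup\max_{t,i}\#\{\text{agents occurring in }\mathcal C_{t,i}\}.$$
Both are at most $N$. For a static graph, $T_{ji}$ is the graph distance and $D=\Gamma_{\max}$.

**Policies and Samples.** Agent $j$ has a policy $\pi_j(a\mid s)$ on its local state. It is positive and twice continuously differentiable in an unconstrained parameter $\theta_j$, and $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$. We make the same assumption as [7], which comes from [16].

**Assumption 2.1.** There are $G,F>0$ such that, for all $j$, $s$ and $\theta_j$,
$$\mathbb E_{a\sim\pi_j}\|\nabla\log\pi_j(a\mid s)\|^2\le G^2,\qquad\mathbb E_{a\sim\pi_j}\|\nabla^2\log\pi_j(a\mid s)\|\le F.$$

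Before each episode the learner fixes its length. It then receives a fresh initial state, chooses joint actions by any rule, and observes all states and rewards. The number of samples is the total length of the episodes. The goal is an output with $\mathbb E\|\nabla J(\hat{\boldsymbol\theta})\|^2\le\epsilon^2$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Motivation: Expected reach or realized reach

Suppose that the initial state names a uniformly random leader. Every agent copies the leader's first action, which decides its reward. Each agent leads with probability $1/N$, so $\Gamma_{\max}\le2$, while $D$ is of order $N$.

Let $g^i_j$ be the pruned estimate of $\nabla_{\theta_j}$ of agent $i$'s return. When $j$ leads, all $N$ of these vectors point the same way. Hence $\mathbb E\|\sum_ig^i_j\|^2$ is of order $N$, although $\sum_i\mathbb E\|g^i_j\|^2$ is of order one. The proof of (1) in [7] bounds the first quantity by the second. Remark 4.8 shows that no other argument can recover (1).

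> The noise in an agent's gradient depends on how many rewards it can reach within one episode, and not only on how many it reaches on average.

A separate difficulty arises with variance reduction. It needs a second moment of a Hessian estimate, but Assumption 2.1 bounds only a first moment. Playing the troublesome actions more often would help. If all $N$ agents do so, however, the importance weight of a trajectory can be exponential in $N$. We therefore weight each reward by the likelihood of its cone alone.

## 4 Method

### 4.1 Policy Gradient on Cones

A cone is determined backward in time, so it is not obvious that it has a simple likelihood. Its *record* $\omega$ consists of $\mathbf s_0$, the cone itself, and the states and actions at its sites.

**Proposition 4.1.** *Fix $(t,i)$, write $\mathcal C=\mathcal C_{t,i}$, and let the agents follow local policies $\mu_j$.*

*(a) The record has probability $p_0(\omega)\prod_{\alpha\in\mathcal C}\mu_\alpha(a_\alpha\mid s_\alpha)$, where $p_0$ does not depend on the policies.*

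*(b) Let $x_\alpha$ be a vector function of $(s_\alpha,a_\alpha)$, with mean $\bar x_\alpha$ under $\mu_\alpha(\cdot\mid s_\alpha)$. Then $\mathbb E\sum_{\mathcal C}x_\alpha=\mathbb E\sum_{\mathcal C}\bar x_\alpha$. If every $\bar x_\alpha$ is zero, then $\mathbb E\|\sum_{\mathcal C}x_\alpha\|^2=\mathbb E\sum_{\mathcal C}\|x_\alpha\|^2$.*

Let $\psi_\alpha$ and $M_\alpha$ be the gradient and Hessian of $\log\pi_\alpha(a_\alpha\mid s_\alpha)$ with respect to the whole vector $\boldsymbol\theta$. For a direction $v$, put
$$S_{t,i}=\sum_{\alpha\in\mathcal C_{t,i}}\psi_\alpha,\qquad U_{t,i}=S_{t,i}\langle S_{t,i},v\rangle+\sum_{\alpha\in\mathcal C_{t,i}}M_\alpha v.$$
Differentiating (a) gives
$$\nabla\,\mathbb E r^i_t=\mathbb E[r^i_tS_{t,i}],\qquad(\nabla^2\,\mathbb E r^i_t)\,v=\mathbb E[r^i_tU_{t,i}].\tag{3}$$
In particular, $\hat g=\sum_{t<H}\sum_i\gamma^tr^i_tS_{t,i}$ is unbiased for $\nabla J_H$. This is the estimator of [7].

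### 4.2 Hessian Estimation with Tilted Local Policies

Let $x_j(s,a)$ be a vector with mean zero and covariance $\Sigma_j(s)$ under $\pi_j$. Let $y_j(s,a)\ge0$ have mean $\bar y_j(s)$. Before an episode, draw one standard Gaussian vector $\zeta$ and one point $z$ uniformly on the complex unit circle. Agent $j$ then follows the local policy
$$\mu_j(a\mid s)=\pi_j(a\mid s)\,\frac{|1+z\langle\zeta,x_j(s,a)\rangle|^2+y_j(s,a)}{1+\zeta^\top\Sigma_j(s)\zeta+\bar y_j(s)}.\tag{4}$$
By Proposition 4.1(a), the likelihood ratio of the record of $\mathcal C_{t,i}$ under this mixture, relative to $\boldsymbol\pi$, is
$$\Lambda_{t,i}=\mathbb E_{\zeta,z}\prod_{\alpha\in\mathcal C_{t,i}}\frac{\mu_\alpha(a_\alpha\mid s_\alpha)}{\pi_\alpha(a_\alpha\mid s_\alpha)}.$$
The record is held fixed in this expectation, so evaluating it takes no samples.

**Lemma 4.2.** *If $\sum\operatorname{tr}\Sigma_\alpha\le1$ and $\sum\bar y_\alpha\le1$, with sums over $\mathcal C_{t,i}$, then*
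$$23\,\Lambda_{t,i}\ \ge\ 1+\Big\|\sum x_\alpha\Big\|^2+\sum y_\alpha.$$

Define
$$V=\min\{\Gamma,\,NK\},\qquad W=\min\{\Gamma,\,K\Gamma_{\max}\}.$$
Let $v$ be a unit vector, and let $v_\alpha$ be its block belonging to the agent of site $\alpha$. We choose
$$x_\alpha=\frac{\psi_\alpha}{G\sqrt{KH}},\quad y_\alpha=\frac{\|M_\alpha\|}{FKH}\qquad\text{if }K\Gamma_{\max}\le\Gamma,\tag{5}$$
$$x_\alpha=\frac{\langle\psi_\alpha,v\rangle}{G\sqrt H},\quad y_\alpha=\frac{\|M_\alpha\|\,\|v_\alpha\|^2}{FH}\qquad\text{otherwise}.\tag{6}$$
From one episode of (4) we form
$$\hat u(\boldsymbol\theta;v)=\sum_{t<H}\sum_i\gamma^tr^i_t\,U_{t,i}/\Lambda_{t,i},$$
and we extend this to all $v$ by homogeneity.

**Proposition 4.3.** *Under Assumption 2.1, $\mathbb E\hat u=\nabla^2J_H\,v$. Moreover $\mathbb E\|\hat g\|^2\le\sigma^2$ and $\mathbb E\|\hat u\|^2\le L^2\|v\|^2$, where*
$$\sigma^2=R^2G^2h^3DV,\qquad L^2=46R^2(G^4+F^2)h^3HDW.$$

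### 4.3 Sample Complexity Analysis

We place these estimators in the standard recursive scheme of [5, 9, 13]. Set $\Delta=NRh$ and
$$\iota=\log\Big(e+\frac{8NRGh^2}{\epsilon}\Big),\quad H=\lceil2h\iota\rceil,\quad q=\Big\lceil\frac{3\sigma}\epsilon\Big\rceil,\quad T=\Big\lceil\frac{32L\Delta}{\epsilon^2}\Big\rceil.$$

**Algorithm 1.** Start from any $\boldsymbol\theta^0$. For $n=0,\dots,T-1$:

1. If $q$ divides $n$, let $d^n$ be the average of $q^2$ independent copies of $\hat g$ at $\boldsymbol\theta^n$.
2. Otherwise put $v=\boldsymbol\theta^n-\boldsymbol\theta^{n-1}$. Let $d^n$ be $d^{n-1}$ plus the average of $q$ independent copies of $\hat u(\boldsymbol\theta^{n-1}+\xi v;v)$, each with a fresh uniform $\xi\in[0,1]$.
3. Set $\boldsymbol\theta^{n+1}=\boldsymbol\theta^n+d^n/(2L)$.

Return a uniformly chosen element of $\{\boldsymbol\theta^0,\dots,\boldsymbol\theta^{T-1}\}$. In the trivial case $\epsilon\ge\min\{2\sigma,\,RGh^{3/2}\sqrt{N\Gamma_{\max}}\}$, return $\boldsymbol\theta^0$ without sampling.

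**Theorem 4.4 (Upper bound).** *Under Assumption 2.1, for every $\epsilon>0$, Algorithm 1 achieves $\mathbb E\|\nabla J(\hat{\boldsymbol\theta})\|^2\le\epsilon^2$ using at most*
$$C\,\frac{ND\sqrt{\min\{\Gamma,NK\}\min\{\Gamma,K\Gamma_{\max}\}}\;R^3G(G^2+F)\,\iota^{3/2}}{(1-\gamma)^{11/2}\,\epsilon^3}$$
*samples. Suppose also that $\|\nabla_{\theta_j}J\|\ge\mu_0\,\mathrm{gap}_j$ everywhere and for every $j$, where $\mathrm{gap}_j$ is the most that agent $j$ can add to $J$ by changing its own policy. Then $\mathbb E\max_j\mathrm{gap}_j(\hat{\boldsymbol\theta})\le\epsilon/\mu_0$.*

The graph parameters may be replaced by known upper bounds, with $\Gamma_{\max}\le N$. Only cones with $t<H$ need to be counted in $K$.

**Theorem 4.5 (Lower bound).** *Let $\gamma\ge1/2$, $5\le\bar\Gamma\le\bar D\le N$ and $5\le\bar K\le N$. Put $X=RGh^{3/2}\sqrt{N\bar\Gamma}/\epsilon$, and suppose that*
$$X\ge C\max\{1,\bar K/\bar\Gamma\}\log^2(N+X).\tag{7}$$
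*Consider any learner that uses at most*
$$c\,\frac{N^{3/2}\bar D\sqrt{\bar\Gamma\bar K\min\{\bar\Gamma,\bar K\}}\;R^3G^3}{(1-\gamma)^{11/2}\,\epsilon^3\,\log^6(N+X)}$$
*samples. There is an instance with $\Gamma_{\max}\le\bar\Gamma$, $D\le\bar D$ and $K\le\bar K$, satisfying Assumption 2.1 with $F=G^2$, on which $\mathbb E\|\nabla J(\hat{\boldsymbol\theta})\|^2>\epsilon^2$. The learner may know everything except the transition probabilities. If $\bar D=\bar\Gamma$, the graph is static.*

**Remark 4.6 (Tightness).** Since $\Gamma\le N\Gamma_{\max}$, the two theorems agree up to logarithms when $F=G^2$. Condition (7) holds for all sufficiently small $\epsilon$. The table lists some cases, omitting logarithms and the factors in $R$, $G$ and $\gamma$.

| Class of graphs | Bound (1) | Minimax rate |
|---|---|---|
| $\Gamma_{\max}$, $D$, $K$ bounded | $N^2\epsilon^{-4}$ | $N^{3/2}\epsilon^{-3}$ |
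| Static, given $\Gamma_{\max}$ | $N^2\Gamma_{\max}^2\epsilon^{-4}$ | $N^2\Gamma_{\max}^2\epsilon^{-3}$ |
| State-dependent, given $\Gamma_{\max}$ | $N^2\Gamma_{\max}^2\epsilon^{-4}$ | $N^3\Gamma_{\max}\epsilon^{-3}$ |
| Fully connected | $N^4\epsilon^{-4}$ | $N^4\epsilon^{-3}$ |

**Remark 4.7 (Static graphs).** On every static graph, the graph factor in Theorem 4.4 is at most the factor $N\Gamma\Gamma_{\max}$ in (1). The exponent of $1/\epsilon$ falls from $4$ to $3$, and that of the horizon from $7$ to $11/2$. When $K$ is bounded, as for non-interacting agents, the graph factor is $O(N^{3/2}\Gamma_{\max}^{3/2})$.

**Remark 4.8 (The parameter $D$ is necessary).** Fix $\epsilon$, and take $\gamma=1/2$, $R=G=1$, $\bar\Gamma=\bar K=5$ and $\bar D=N$. As $N$ grows, (1) promises $O(N^2\log N)$ samples. By Theorem 4.5, every learner needs $\Omega(N^{5/2}/\log^6N)$. So no algorithm achieves (1) on all state-dependent graphs.

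## 5 Limitations and Conclusions

**Limitations.**

- We count samples only and report no experiments. Algorithm 1 runs off-policy episodes, and the integral $\Lambda_{t,i}$ may be expensive to compute.
- Optimality is over classes of graphs and requires (7). The hard instances use a correlated initial state when $\bar D>\bar\Gamma$, and rare actions with large scores. Stronger assumptions could allow faster rates.
- We do not claim that the dependence on $F/G^2$, or the equilibrium guarantee, is optimal.

**Conclusion.** At high accuracy, the cost of finding a stationary point with local rewards is governed by three graph parameters: expected reach, realized reach, and the number of ancestors of a reward. Importance weighting on cones attains this cost up to logarithms, with no extra assumption on the policies.

# Appendix

## A Related Work

**Networked MDPs and credit assignment.** The model, the meeting times, the parameters $\Gamma_j$ and the estimator $\hat g$ are due to [7]. Pruning by a fixed influence network appears in [14], and [2] compares local with global rewards. Localized actor-critic methods [12, 15] rely on spatial decay over a fixed graph and reach stationarity up to a truncation error. Decentralized $\epsilon^{-3}$ methods such as [6] use their graph for communication and do not prune rewards with it.

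**Variance reduction.** The recursion in Algorithm 1 and its analysis follow [5, 9], and Hessian-vector corrections in policy gradient follow [13]. Sampling from a mixture to control importance weights goes back to defensive importance sampling [10]. It is used in [11] for stationarity and in [4] for global optimality under gradient domination. Both assume a mean-square Lipschitz score. Generating only the relevant variables of a state-dependent network, as we do for Proposition 4.1, is familiar from contingent Bayesian networks [8]. The new ingredients are the tilt (4), Lemma 4.2 and the resulting graph-dependent moment bounds.

**Lower bounds.** Appendix D borrows from [3] the idea of a chain of coordinates with a two-sided monotone coupling. That chain also underlies the oracle bound of [1]. Here the hard function must be the return of a known policy class with bounded rewards, and the construction must also produce the correct dependence on the graph.

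## B Proofs for Sections 4.1 and 4.2

**Proof of Proposition 4.1.** Generate the trajectory from $\mathbf s_0$ and independent random seeds, one for each later local state and one for each action. Reveal $\mathbf s_0$. Define a procedure $\mathrm{Visit}(k,j)$, which does nothing if $(k,j)$ has already been visited, and otherwise runs two steps:

1. If $k\ge1$, call $\mathrm{Visit}(k-1,j)$ and read $\mathrm{Pa}^j(s^j_{k-1})$. Call $\mathrm{Visit}(k-1,m)$ for each $m$ in this set, in increasing order. Then reveal $s^j_k$.
2. Reveal $a^j_k$.

The call $\mathrm{Visit}(t,i)$ visits exactly $\mathcal C_{t,i}$. The next seed to be read is always unread, and its identity is determined by the values revealed so far. So, given these values, each state follows its transition kernel and each action follows its policy. The chain rule gives (a).

List the sites in the order in which their actions are revealed. Whether there is an $l$-th site, which site it is, and its state are all known before its action is drawn. Hence the terms $x_\alpha-\bar x_\alpha$, padded with zeros, form a martingale difference sequence of bounded length. This gives (b). ∎

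**Proof of Lemma 4.2.** Put $m_\alpha=\langle\zeta,x_\alpha\rangle$, $x=\sum x_\alpha$ and $\Sigma=\sum\Sigma_\alpha$. The polynomial $\prod_\alpha(1+zm_\alpha)$ has constant coefficient $1$ and linear coefficient $\langle\zeta,x\rangle$. By Parseval's identity, its mean square on the unit circle is at least $1+\langle\zeta,x\rangle^2$. Likewise every subproduct has mean square at least $1$. Expanding in the $y_\alpha$ and keeping the terms of degree at most one,
$$\mathbb E_z\prod_\alpha\big(|1+zm_\alpha|^2+y_\alpha\big)\ge1+\langle\zeta,x\rangle^2+\sum y_\alpha.$$
The product of the denominators in (4) is at most $\exp(1+\zeta^\top\Sigma\zeta)$. Gaussian integration gives
$$\Lambda_{t,i}\ge e^{-1}\det(I+2\Sigma)^{-1/2}\Big(1+x^\top(I+2\Sigma)^{-1}x+\sum y_\alpha\Big).$$
Since $\operatorname{tr}\Sigma\le1$, we have $\det(I+2\Sigma)\le e^2$ and $I+2\Sigma\preceq3I$. Finally, $3e^2<23$. ∎

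**Proof of Proposition 4.3.** We start with two counting inequalities. Agent $j$ occurs in $\mathcal C_{t,i}$ exactly when $t\ge T_{ji}(0)$. So on every trajectory, the sum of $\gamma^t$ over such pairs $(t,i)$ is at most $hD$. Suppose each vector $Y_{t,i}$ is supported on the blocks of agents occurring in $\mathcal C_{t,i}$. Cauchy–Schwarz in each block gives
$$\Big\|\sum_{t,i}\gamma^tr^i_tY_{t,i}\Big\|^2\le R^2hD\sum_{t,i}\gamma^t\|Y_{t,i}\|^2.\tag{8}$$
Next, for weights $w_j\ge0$, equation (2) gives
$$\sum_{t,i}\gamma^t\,\mathbb E\sum_{(k,j)\in\mathcal C_{t,i}}w_j\le h\sum_{j,i,k}w_j\,\mathbb E\gamma^{k+T_{ji}(k)}\le h^2\sum_jw_j\Gamma_j.\tag{9}$$
Taking $w_j=1$, or using $|\mathcal C_{t,i}|\le K(t+1)$, we get $\sum_{t,i}\gamma^t\mathbb E|\mathcal C_{t,i}|\le h^2V$. Proposition 4.1(b) gives $\mathbb E\|S_{t,i}\|^2\le G^2\mathbb E|\mathcal C_{t,i}|$. With (8), this proves the bound on $\hat g$.

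Now fix a unit vector $v$ and a cone with $t<H$, and drop the indices. Both (5) and (6) satisfy the hypotheses of Lemma 4.2, because $|\mathcal C|\le KH$ and $\sum_{\mathcal C}\|v_\alpha\|^2\le H$. The quantities $r$, $U$ and $\Lambda>0$ are functions of the record. Therefore
$$\mathbb E_\mu[rU/\Lambda]=\mathbb E_\pi[rU],\qquad\mathbb E_\mu\|U/\Lambda\|^2=\mathbb E_\pi\big[\|U\|^2/\Lambda\big],$$
where $\mathbb E_\mu$ refers to the mixture (4). The first identity and (3) give unbiasedness. For the second moment, note that
$$\|U\|^2\le2\|S\|^2\langle S,v\rangle^2+2\Big(\sum\|M_\alpha\|\Big)\Big(\sum\|M_\alpha\|\|v_\alpha\|^2\Big).$$

Under (5), Lemma 4.2 bounds the first factors of the two products by $23G^2KH\Lambda$ and $23FKH\Lambda$. Applying Proposition 4.1(b) to the second factors,
$$\mathbb E_\pi\big[\|U\|^2/\Lambda\big]\le46(G^4+F^2)KH\;\mathbb E_\pi\sum_{\mathcal C}\|v_\alpha\|^2.$$
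Under (6), Lemma 4.2 bounds the second factors by $23G^2H\Lambda$ and $23FH\Lambda$. Applying Proposition 4.1(b) to the first factors,
$$\mathbb E_\pi\big[\|U\|^2/\Lambda\big]\le46(G^4+F^2)H\;\mathbb E_\pi|\mathcal C|.$$
By (9), the discounted sum over $(t,i)$ is at most $46(G^4+F^2)Hh^2W$ in both cases. Inequality (8) completes the proof. ∎

## C Proof of Theorem 4.4

**Truncation and trivial cases.** For a unit vector $v$, Proposition 4.1(b) gives
$$\mathbb E\langle S_{t,i},v\rangle^2\le G^2\,\mathbb E\sum_{\mathcal C_{t,i}}\|v_\alpha\|^2\le G^2(t+1).\tag{10}$$
By (3), $\|\nabla\mathbb Er^i_t\|\le RG\sqrt{t+1}$. So $J$ can be differentiated termwise, and
$$\|\nabla J-\nabla J_H\|\le NRG\,\gamma^{H/2}\sum_{t\ge0}\gamma^{t/2}(t+1)\le4NRGh^2e^{-\iota}\le\epsilon/2.\tag{11}$$
Cauchy–Schwarz over $(t,i)$, together with (9) and (10), gives $\|\nabla J\|\le B:=RGh^{3/2}\sqrt{N\Gamma_{\max}}$. Also $\|\nabla J\|\le\sigma+\epsilon/2$. Thus every point is $\epsilon$-stationary if $\epsilon\ge\min\{2\sigma,B\}$. Assume from now on that $\epsilon$ is smaller.

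**Convergence.** Let $e^n=d^n-\nabla J_H(\boldsymbol\theta^n)$. When $q$ divides $n$, we have $\mathbb E\|e^n\|^2\le\sigma^2/q^2$. Otherwise, by Proposition 4.3, $e^n-e^{n-1}$ has conditional mean zero and conditional second moment at most $\|d^{n-1}\|^2/(4q)$. Each such increment enters at most $q$ of the errors. Hence
$$\sum_{n<T}\mathbb E\|e^n\|^2\le\frac{T\sigma^2}{q^2}+\frac14\sum_{n<T}\mathbb E\|d^n\|^2.$$
Proposition 4.3 and Jensen's inequality show that $J_H$ is $L$-smooth, so
$$J_H(\boldsymbol\theta^{n+1})-J_H(\boldsymbol\theta^n)\ge\frac1{4L}\Big(\|\nabla J_H(\boldsymbol\theta^n)\|^2+\tfrac12\|d^n\|^2-\|e^n\|^2\Big).$$
Summing over $n$ and using $0\le J_H\le\Delta$,
$$\mathbb E\|\nabla J_H(\hat{\boldsymbol\theta})\|^2\le\frac{4L\Delta}T+\frac{\sigma^2}{q^2}\le\frac{\epsilon^2}4.$$
With (11), this gives $\mathbb E\|\nabla J(\hat{\boldsymbol\theta})\|^2\le\epsilon^2$. The equilibrium claim follows from $\mu_0\max_j\mathrm{gap}_j\le\|\nabla J\|$.

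**Sample count.** The algorithm runs at most $2Tq+q^2$ episodes. Since $\Gamma_{\max}V\le NW$ and $H\ge h$, we have $B\sigma\le L\Delta$. Hence $\epsilon^2\le2\epsilon\sigma\le2L\Delta$. It follows that $q=O(\sigma/\epsilon)$, $T=O(L\Delta/\epsilon^2)$ and $q^2=O(L\Delta\sigma/\epsilon^3)$. The number of samples is $O(HL\Delta\sigma/\epsilon^3)$, which is the stated bound. ∎

## D Proof of Theorem 4.5

We first build a function whose near-stationary points reveal many independent secrets. We then make it the return of one agent, and place many such agents in a network where few of them can be tested in each episode.

### D.1 The hard function

Fix integers $n,\ell\ge1$ and $d\ge1000$. A *stage* is a pair $s=(k,m)\in[n]\times[\ell+1]$. The stages $\bar k=(k,\ell+1)$ are *major* and the others are *minor*. If $m\ge2$, the *predecessor* of $s$ is $s^-=(k,m-1)$. We arrange the stages in ordered *lists*: one major list $(\bar1,\dots,\bar n)$, and for each $k$ a minor list $((k,1),\dots,(k,\ell))$.

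The parameter vector has one block in $\mathbb R\times\mathbb R^d$ for each stage. We write $(u_s,\vartheta_s)$ for this block if $s$ is major, and for $\ell$ times this block if $s$ is minor.

**Secrets and probes.** Let $\mathbb Y=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, taken modulo $2\pi$. For real $t$, the formula $\kappa_t(y)=(1+\cos(t-y))^2/6$ defines a distribution on $\mathbb Y$. It satisfies
$$\mathbb E_{y\sim\kappa_t}\cos(y-x)=\tfrac23\cos(t-x)\qquad(x\in\mathbb Y).\tag{12}$$
Each stage has an independent uniform *secret* $x_s\in\mathbb Y^d$. A *probe* of $s$ is a vector $(y_0,y_1,\dots,y_d)\in\mathbb Y^{d+1}$. A random probe has independent coordinates $y_0\sim\kappa_{u_s}$ and $y_l\sim\kappa_{\vartheta_{s,l}}$.

Let $I_s^+$ indicate that $y_l=x_{s,l}$ for at least $0.28d$ indices $l\in[d]$. Define $I^-_s$ in the same way with $x_{s,l}+\pi$. The probe *hits* $s$ if either indicator is one. By Hoeffding's inequality, any fixed probe satisfies
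$$\mathbb P_{x_s}(\text{the probe hits }s)\le2e^{-d/600}.\tag{13}$$

Let $\Psi_s^\pm=\mathbb EI_s^\pm$ for a random probe, and put $\Psi_s=\Psi^+_s+\Psi^-_s$. Let $z_{s,l}=\cos(\vartheta_{s,l}-x_{s,l})$, with average $\bar z_s$ over $l$. Coordinate $l$ counts toward $I^\pm_s$ with probability $(1\pm z_{s,l})^2/6$. So $\Psi^+_s$ is nondecreasing and $\Psi_s^-$ is nonincreasing in each $z_{s,l}$. If $s$ has no predecessor, we set $I^+_{s^-}=\Psi^+_{s^-}=1$ and $I^-_{s^-}=\Psi^-_{s^-}=0$.

**Weights.** Fix smooth $2\pi$-periodic functions $\beta,\tilde\beta:\mathbb R\to[0,1]$ such that:

- $\beta(u)=1$ if $|\sin u|\le\frac18$, and $\beta(u)=0$ if $|\sin u|\ge\frac14$;
- $\tilde\beta(u)=1$ if $|\sin u|\le\frac14$, and $\tilde\beta(u)=0$ if $|\sin u|\ge\frac12$.

Let $B_s$ be the sum of $\tilde\beta(u_{s'})$ over the stages $s'$ of the list of $s$, up to and including $s$. Put $w_s=\beta(u_s)^2e^{-2B_s}$. The $r$-th stage of a list with $|\sin u_s|<\frac14$ has $B_s\ge r$. Hence the weights of a list sum to at most $\sum_{r\ge1}e^{-2r}<0.16$. Direct differentiation then gives $\sum_{s'}|\partial w_{s'}/\partial u_s|\le C$.

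**The function.** For a small absolute constant $\tau\in(0,1]$, define
$$\mathrm{Lock}_s=\cos u_s+\Psi^+_s(\sin u_s+1)+\Psi^-_s(\sin u_s-1),$$
$$\mathrm{Hint}_s=\Psi^+_{s^-}(\bar z_s+1)+\Psi^-_{s^-}(\bar z_s-1),$$
$$\Phi_k=\mathrm{Hint}_{\bar k}+\frac1\ell\sum_{m\le\ell}\big(\mathrm{Lock}_{(k,m)}+\tau w_{(k,m)}\mathrm{Hint}_{(k,m)}\big),\qquad\Phi=\sum_{k\le n}\big(\mathrm{Lock}_{\bar k}+\tau w_{\bar k}\Phi_k\big).$$
We have $|\mathrm{Lock}_s|\le3$, $|\mathrm{Hint}_s|\le2$ and $|\Phi_k|\le7$. Every lock and every hint is nondecreasing in every variable $z_{s,l}$. Call a stage *solved* if $\Psi_s>0.9$.

**Lemma D.1.** *There are absolute constants $\tau,c_0>0$ such that, whenever $\|\nabla\Phi\|\le c_0/d$, all major stages are solved.*

*Proof.* Let $\nu_s=1$ for major $s$, and $\nu_s=\tau w_{\bar k}$ for minor $s=(k,m)$. Call $s$ *live* if $\nu_s\ge\tau e^{-2}$. In derivatives with respect to a minor block, the scaling by $\ell$ cancels the factor $1/\ell$ in $\Phi_k$.

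*Step 1.* The derivative of $\Phi$ in the coordinate belonging to $u_s$ is $\nu_s(-\sin u_s+\Psi_s\cos u_s+e_s)$. The term $e_s$ comes from the weights, and $|e_s|\le C\tau$. Choose $\tau$ small, and then $c_0$ small. Every live stage then satisfies
$$|\sin u_s-\Psi_s\cos u_s|\le0.01.\tag{14}$$

*Step 2.* We show that every live unsolved stage satisfies
$$\Psi_s+w_s\Psi_{s^-}\le0.01.\tag{15}$$
First, some $l$ has $z_{s,l}^2\le0.9$. Otherwise the means of the two counts defining $I^\pm_s$ would sum to more than $3.8d/6$, so one would exceed $0.316d$. Hoeffding's inequality would give $\Psi_s\ge1-e^{-2(0.036)^2d}>0.9$.

Fix such an $l$. Let $Z$ be the count defining $I^\pm_s$ with coordinate $l$ omitted, and let $r=\lceil0.28d\rceil-1$. Then
$$\Big|\frac{\partial\Psi^\pm_s}{\partial z_{s,l}}\Big|=\frac{1\pm z_{s,l}}3\,\mathbb P(Z=r).$$
We have $\mathbb P(Z\ge r)\ge\Psi^\pm_s$ and $\mathbb P(Z\le r)\ge1-\Psi_s^\pm\ge\Psi^\pm_s/9$. A sum of independent Bernoulli variables is unimodal, and $Z$ takes at most $d$ values. Hence $\mathbb P(Z=r)\ge\Psi^\pm_s/(9d)$.

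Also $1\pm z_{s,l}\ge0.05$, and (14) gives $1\pm\sin u_s\ge0.09$. It follows that $\partial\mathrm{Lock}_s/\partial z_{s,l}\ge c\Psi_s/d$. Moreover $\partial\mathrm{Hint}_s/\partial z_{s,l}=\Psi_{s^-}/d$, and all other terms of $\Phi$ are nondecreasing in $z_{s,l}$. Since $|\partial z_{s,l}/\partial\vartheta_{s,l}|\ge\sqrt{0.1}$, we obtain
$$c_0/d\ge c\,\nu_s\tau\,(\Psi_s+w_s\Psi_{s^-})/d.$$
For small enough $c_0$, this proves (15).

*Step 3.* By (14), a live solved stage has $|\sin u_s|>\frac12$, so $\tilde\beta(u_s)=0$. By (14) and (15), a live unsolved stage has $|\sin u_s|\le0.02$, so $\beta(u_s)=\tilde\beta(u_s)=1$. Thus, in a list of live stages, the first unsolved stage $s$ has $w_s=e^{-2}$. Then (15) gives $\Psi_{s^-}<0.1$. So $s$ has a predecessor, and the predecessor is unsolved.

Suppose that $\bar k$ is the first unsolved major stage. Then $w_{\bar k}=e^{-2}$, so minor list $k$ is live. Its last stage is the predecessor of $\bar k$ and is unsolved. The first unsolved stage of this minor list must then have an unsolved predecessor in the same list, which is impossible. ∎

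### D.2 Realizing the function by a policy

Given probes of $s$ and of $s^-$, define
$$\mathrm{lock}_s=\tfrac32\cos y_0+I^+_s(\tfrac32\sin y_0+1)+I^-_s(\tfrac32\sin y_0-1),$$
$$\mathrm{hint}_s=I^+_{s^-}(\chi_s+1)+I^-_{s^-}(\chi_s-1),\qquad\chi_s=\frac3{2d}\sum_{l=1}^d\cos(y_l-x_{s,l}),$$
where $y$ is the probe of $s$. Both quantities lie in $[-5,5]$. By (12), for independent random probes their means are $\mathrm{Lock}_s$ and $\mathrm{Hint}_s$.

A *lock message* for $s$ consists of the name $s$ and a probe of $s$. A *hint message* also contains a probe of $s^-$, if there is one. We define two random messages, called *channels*, with payoffs $\rho^1,\rho^2\in[-1,1]$. All probes in them are random and independent.

| Channel | Message | Probability | Payoff |
|---|---|---|---|
| 1 | lock for $\bar k$ | $1/n$ | $\mathrm{lock}/5$ |
| 2 | hint for $\bar k$ | $w_{\bar k}$ | $\tau\,\mathrm{hint}/5$ |
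| 2 | lock for minor $(k,m)$ | $w_{\bar k}/\ell$ | $\tau\,\mathrm{lock}/5$ |
| 2 | hint for minor $(k,m)$ | $w_{\bar k}w_{(k,m)}$ | $\tau^2\,\mathrm{hint}/(5\ell)$ |
| 2 | blank | the rest, at least $1/2$ | $0$ |

To make all probabilities positive, we mix each channel in equal parts with the uniform distribution on its finite message set. The message distributions do not depend on the secrets, and
$$n\,\mathbb E\rho^1+\mathbb E\rho^2=\Phi/10+\text{a term independent of the parameter}.\tag{16}$$

For a smooth function $p\ge0$, let $\mathcal I[p]=\|\nabla p\|^2/p+\|\nabla^2p\|$, with $0/0=0$. For a positive distribution, both expectations in Assumption 2.1 are at most the sum of $\mathcal I$ over its probabilities.

**Lemma D.2.** *This sum is at most $Cd^2$ for channel 1 and at most $Cd^2\ell^2$ for channel 2.*

*Proof.* It suffices to prove the bound $Cd^2$ in the variables $(u_s,\vartheta_s)$. Rescaling the minor blocks costs a factor of at most $\ell^2$, and channel 1 does not involve them.

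Each $\kappa_t(y)$ is the square of a smooth periodic function. Differentiating coordinate by coordinate, the sum of $\mathcal I$ over the probes of one stage is at most $Cd^2$.

Since $\tilde\beta\ge0$ has a bounded second derivative, $(\tilde\beta')^2\le C\tilde\beta$. Hence $\|\nabla B_s\|^2\le CB_s$. The Hessian of $B_s$ is diagonal and has norm at most $C$. Differentiating $w_s=(\beta(u_s)e^{-B_s})^2$ gives $\mathcal I[w_s]\le C(1+B_s)e^{-2B_s}$. Also $\mathcal I[w_s]=0$ unless $|\sin u_s|<\frac14$. The $r$-th such stage has $B_s\ge r$, so $\sum\mathcal I[w_s]\le C$ over each list.

The product rule gives $\mathcal I[pq]\le3(q\,\mathcal I[p]+p\,\mathcal I[q])$. Each non-blank probability is a product of at most four weights and probe probabilities, possibly times $1/n$ or $1/\ell$ for a uniformly chosen index. So these messages contribute at most $Cd^2$. The blank has probability at least $1/2$, so by Cauchy–Schwarz it contributes at most twice as much. Mixing with a fixed distribution does not increase $\mathcal I$. ∎

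### D.3 The networked MDP

For $x\ge5$, let $\langle x\rangle$ be the largest power of $4$ that is at most $x/5$. Define the integers
$$N_0=\langle N\rangle,\quad g=\langle\bar\Gamma\rangle,\quad b=\langle\bar D\rangle/g,\quad K_2=\langle\bar K\rangle,\quad K_1=\min\{g,K_2\},$$
$$\ell=\sqrt{K_2/K_1},\qquad N_p=N_0K_1/g,\qquad h_0=\lceil h\rceil.$$
Note that $K_2\le N_p\le N_0$.

**Agents.** There are $N_p$ *players*, each with its own secrets and its own copy $\Phi^j$ of $\Phi$. For each channel $e\in\{1,2\}$, we partition the players into *teams* of size $K_e$ and give each team a separate *referee*. There are $N_0$ *listeners*, partitioned into *audiences* of size $bg$. This uses at most $4N_0\le N$ agents. The remaining agents are isolated. Only players have a choice of action, and only listeners receive rewards.

There are $N_0/g\ge N_p/K_e$ pairs consisting of an audience and a label in $[b]$. For each channel, assign distinct pairs to its teams. The initial state gives all referees and listeners one common uniform label, which they keep. They also keep a clock that stops at $h_0+1$. A team is *active* if its label is the one drawn.

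**Actions and transitions.** A player's action has two independent components. Component $e$ is silent with probability $1-p_e$, where $p_e=1/(2K_eh_0)$. Otherwise it is a message of channel $e$ at parameter $\lambda\theta_j$.

A channel-$e$ referee watches component $e$ of its team at times $0,\dots,h_0-1$. If the team is active and exactly one message was sent, the referee tosses a coin with mean $(1+\delta_e\rho^e)/2$. Here $\rho^e$ is the payoff of that message under the sender's secrets, and $\delta_e\in(0,1]$ is chosen below. The outcome is the referee's bit at time $h_0$. In all other cases its bit is zero.

At the next step, each listener copies one bit per channel from the referee of the active team assigned to its audience. It takes zero if there is no such team. From time $h_0+1$ on, its reward is $R/2$ times the sum of its two bits. Earlier rewards are zero.

**Graph parameters.** Apart from self-loops, the parents of a referee are its team, and the parents of a listener are the at most two referees just described. Each team is active with probability $1/b$. Hence
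$$\Gamma_{\max}\le3+2g\le\bar\Gamma,\qquad D\le3+2bg\le\bar D,\qquad K\le3+2K_2\le\bar K.$$
If $\bar D=\bar\Gamma$, then $b=1$ and the graph is static.

**Policy constants.** We have $p_2\ell^2=p_1$. By Lemma D.2, both expectations in Assumption 2.1 are at most $C\lambda^2d^2p_1$. So the assumption holds with $F=G^2$ for $\lambda=cG\sqrt{K_1h}/d$.

**The objective.** A given player sends the only message of its channel-$e$ team with probability
$$q_e=h_0p_e(1-p_e)^{K_eh_0-1}\in\Big[\frac1{4K_e},\frac1{2K_e}\Big].$$
Therefore $J=\sum_j\sum_eA_e(1+\delta_e\mathbb E\rho^e_j)/2$, where $A_e=\frac12q_egRh\gamma^{h_0+1}$. Since $\gamma\ge1/2$, we have $\gamma^{h_0+1}\ge1/16$. Choose
$$\delta_1=1,\qquad\delta_2=\delta:=\frac{A_1}{nA_2}\le\frac{2\ell^2}n.$$
We will have $n\ge4\ell^2$, so $\delta\le1/2$. By (16),
$$J(\boldsymbol\theta)=\text{const}+\frac{A_1}{20n}\sum_j\Phi^j(\lambda\theta_j).\tag{17}$$

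### D.4 The cost of finding the secrets

Put $T=n^3b\sqrt{K_1K_2}/40$, and suppose that the learner uses at most $h_0T$ samples. Then at most $T$ episodes are long enough for a coin to be tossed. The secrets affect the observations only through these coins.

Call a message that causes a coin toss a *query*, and order simultaneous queries in a fixed way. Each player makes at most $2T$ queries. The length of an episode is fixed before its label is drawn, so
$$\mathbb E[\text{number of channel-2 queries}]\le\frac{TN_p}{K_2b}.\tag{18}$$
After the learner stops, draw one random probe of each major stage of each player at the output parameter. We treat these as final queries, which have no coin and belong to neither channel.

A hint query for $s$ is *open* if its probe of $s^-$ hits $s^-$, or if $s$ has no predecessor. Let $Q_s=\lfloor\ell^2/\delta^2\rfloor$ for minor stages and $Q_s=0$ for major stages. For a stage $s$ of a given player, let $E_s$ be the event that some query hits $s$ while at most $Q_s$ open hint queries for $s$ precede it.

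**Lemma D.3.** $\mathbb P(E_s)^2\le6(2T+1)\exp(-d/600)$.

*Proof.* Condition on all other secrets. Let $\mathbb P_0$ be the joint law of $x_s$ and the interaction when $I^\pm_s$ and $\chi_s$ are replaced by zero in all payoffs. Under $\mathbb P_0$ the queries are independent of $x_s$. So (13) gives $\mathbb P_0(E_s)\le2(2T+1)\exp(-d/600)$.

Stop the interaction at the first query that hits $s$ or is the $(Q_s+1)$-th open hint query for $s$, before its coin is tossed. The event $E_s$ is determined by $x_s$ and the stopped interaction. Up to the stopping time, $\mathbb P$ and $\mathbb P_0$ differ only in the coins of at most $Q_s$ open hint queries for $s$. For a major stage there are none.

For a minor stage, the two means of such a coin lie in $[\frac14,\frac34]$ and differ by at most $0.3\,\delta/\ell$. Their $\chi^2$-divergence is therefore at most $\delta^2/\ell^2$. Under $\mathbb P_0$, the stopped likelihood ratio has second moment at most $(1+\delta^2/\ell^2)^{Q_s}\le3$. Cauchy–Schwarz gives $\mathbb P(E_s)^2\le3\,\mathbb P_0(E_s)$. ∎

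**Completing the proof.** Take $d=\lceil C_1\log(N+X)\rceil$ and $n=\lfloor c_1X/d^2\rfloor$, for a large absolute constant $C_1$ and a small absolute constant $c_1\le1$. Since $\ell^2\le4\max\{1,\bar K/\bar\Gamma\}$, condition (7) ensures $n\ge4\ell^2$. Both $T$ and the total number of stages are bounded by fixed polynomials in $N+X$. So, for large $C_1$, Lemma D.3 shows that with probability at least $0.99$ no event $E_s$ occurs.

In that case, every stage $s$ that is hit has received more than $Q_s$ open hint queries. In particular its predecessor, if it has one, has also been hit. Following predecessors, each major stage that is hit accounts for at least $\ell^3/\delta^2$ channel-2 queries. These queries are distinct for distinct major stages and players.

Let $Y$ be the number of final probes that hit their stage. By (18), $\delta\le2\ell^2/n$ and $\ell\sqrt{K_1K_2}=K_2$,
$$\mathbb EY\le0.01\,nN_p+\frac{TN_p}{K_2b}\cdot\frac{\delta^2}{\ell^3}\le0.11\,nN_p.$$
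If $\|\nabla\Phi^j(\lambda\hat\theta_j)\|\le c_0/d$, then by Lemma D.1 each of player $j$'s $n$ final probes hits with probability at least $0.45$. So the expected number of such players is at most $N_p/4$. By (17),
$$\mathbb E\|\nabla J(\hat{\boldsymbol\theta})\|^2\ge\frac{3N_p}4\Big(\frac{A_1\lambda c_0}{20nd}\Big)^2\ge c\,\frac{R^2G^2h^3N\bar\Gamma}{n^2d^4}=c\,\epsilon^2\Big(\frac X{nd^2}\Big)^2.$$
For small $c_1$ this exceeds $\epsilon^2$. The expectation includes the secrets, so the same holds for some fixed choice of them. Finally,
$$h_0T\ge c\,h\,\frac{\bar D}{\bar\Gamma}\sqrt{\bar K\min\{\bar\Gamma,\bar K\}}\;\frac{X^3}{\log^6(N+X)},$$
which is the bound in Theorem 4.5. ∎
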